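# Preconditioning Differentiable Convex Inequalities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every system of $m$ differentiable convex inequalities on $R^n$ with a strictly feasible point is equivalent to a system of at most $2^m-1$ differentiable convex inequalities whose largest residual equals the distance to the feasible region, up to a factor depending only on $m$. This holds in every norm, without boundedness or any asymptotic constraint qualification. For the 1-norm and unrestricted $n$, at least $\binom{m}{\lfloor m/2\rfloor}$ inequalities are needed in the worst case, even for convex quadratic systems. For strictly convex systems the worst-case number is exponentially smaller, and we determine it exactly.

AMS Subject Classifications: 90C25, 65F35, 05D10

Key Words: Convex inequalities, error bound, preconditioning, dual Ramsey theorem

## 1. Introduction

A nonsingular linear system $Ax=b$ is ill conditioned only because of the way it is written. Multiplication by $A^{-1}$ gives an equivalent system whose residual is the error. We ask whether something similar is true of

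$$g(x)\le 0 \tag{1.1}$$

and how many inequalities the equivalent system must have. Throughout, $g:R^n\to R^m$ is differentiable and convex, $g(x^0)<0$ for some $x^0$, and the feasible region $S$ is not all of $R^n$.

Let $d(x)$ be the distance from $x$ to $S$ in a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The obvious reformulations fail, since $d$ is not differentiable and $d^2$ does not bound the error linearly. By a *description* of $S$ of size $M$ we mean a differentiable convex $h:R^n\to R^M$ such that $S=\{x\mid h(x)\le0\}$ and $\|\nabla h_j(x)\|_*\le1$ for all $j$ and $x$. Its *condition number* $c(h)\in[1,\infty]$ is the least constant for which

$$\|h(x)_+\|_\infty\le d(x)\le c(h)\,\|h(x)_+\|_\infty\qquad\text{for all }x\notin S. \tag{1.2}$$

The left inequality always holds. If $0\notin S$ and $p(x)$ is a nearest feasible point to $x$, then (1.2) gives the relative bound

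$$\frac{\|x-p(x)\|}{\|p(x)\|}\le c(h)\,\frac{\|h(x)_+\|_\infty}{\|h(0)_+\|_\infty}. \tag{1.3}$$

Hoffman [6] bounded the error by the residual for linear inequalities, and Robinson [16] did so for convex inequalities with bounded $S$. Mangasarian [12] obtained absolute and relative bounds for unbounded $S$ under an asymptotic constraint qualification, which ensures that

$$\sup\{\|w\|_1\mid p\in S,\ w\ge0,\ wg(p)=0,\ \|w\nabla g(p)\|_1=1\}<\infty. \tag{1.4}$$

Lewis and Pang [10] and Klatte and Li [9] analyzed when a given system has a global bound. In all of these works the system is fixed and the constant depends on its data. Preconditioners for linear systems, aimed at other condition measures, appear in [4,14]. For a linear system, duality also expresses the $\infty$-norm distance as the largest of finitely many combined residuals; see for instance [7]. We know of no earlier result giving a differentiable reformulation of (1.1) with a constant independent of the data.

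In Section 2 we construct a description of size at most $2^m-1$ whose condition number is bounded in terms of $m$ alone. It exists even when no equivalent strictly feasible differentiable convex system satisfies (1.4). In Section 3 we show that for the 1-norm this size is optimal up to a factor $O(\sqrt m)$. In Section 4 we show that this lower bound is a global effect of flat pieces of the boundary: only $O(1.62^m)$ inequalities need be active at any one point, and that many suffice altogether when $g$ is strictly convex. The constructions prove existence and are not proposed as algorithms.

We use the following notation. The scalar product is $xy$, the positive part of $x$ is $x_+$, and $x_K$ is the restriction of $x$ to the index set $K$. A vector of ones is $e$, and $e^i$ is a unit coordinate vector. For $p\in S$ let $I(p)=\{i\mid g_i(p)=0\}$, and let $N(p)$ be the normal cone of $S$ at $p$. By strict feasibility, $N(p)$ is generated by the $\nabla g_i(p)$, $i\in I(p)$, and no convex combination of these gradients vanishes.

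## 2. A Well-Conditioned Description for Differentiable Convex Inequalities

We shall use one new inequality for each nonempty subset of the old ones.

**2.1 Theorem** Let $r=\min\{m,n\}$. In every norm, $S$ has a description $h$ of size at most $2^m-1$ with $c(h)\le2^r$. In the 2-norm, for each $\varepsilon>0$, it has one with $c(h)\le(1+\varepsilon)\sqrt r$.

For comparison, $\sqrt r$ is the 2-norm condition number of the system $x\le0$ in $R^r$.

Adding a small multiple of the 2-norm to $\|\cdot\|_*$ makes it strictly convex. A description for the new norm is one for the old, and its condition number changes by a factor arbitrarily close to 1. We therefore assume that $\|\cdot\|_*$ is strictly convex.

For $i\in I(p)$ put $a_i(p)=\nabla g_i(p)/\|\nabla g_i(p)\|_*$. For nonempty $I\subset I(p)$ let $v_I(p)$ be the point of least dual norm in the convex hull of the $a_i(p)$, $i\in I$. It depends continuously on these vectors. Put

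$$\rho_I(p)=\|v_I(p)\|_*\in(0,1],\qquad u_I(p)=v_I(p)/\rho_I(p)\in N(p).$$

Fix $0<\theta<1$. Call $I$ *essential at* $p$ if

$$\rho_I(p)\le\theta\rho_J(p)\quad\text{for all nonempty }J\subsetneq I. \tag{2.1}$$

This is a quantitative version of Wolfe's notion of a corral [17]. Let $E_I$ be the closed set of points of $S$ at which $I$ is essential.

**2.2 Lemma** Let $\sigma=\theta^{1-m}$. Each $v\in N(p)$ with $\|v\|_*=1$ can be written as $\sum_t\lambda_tu_{J_t}(p)$, where the $J_t$ are essential at $p$, $\lambda_t\ge0$, and

$$\sum_t\lambda_t\le(1+\sigma)^r-1.$$

For the 2-norm we also have $(1/r-\delta)(\sum_t\lambda_t)^2\le1$, where $\delta=\sqrt{2-2/\sigma}$.

*Proof* We suppress $p$. A set $I$ that is not essential has a nonempty proper subset $J$ with $\rho_J<\rho_I/\theta$. Hence every nonempty $I\subset I(p)$ contains an essential $J$ with $\rho_J\le\sigma\rho_I$.

By Carathéodory's theorem, $v=\sum_{i\in I_1}w_ia_i$ with $w_i>0$ and $|I_1|\le r$. Choose an essential $J_1\subset I_1$ as above, and write $v_{J_1}$ as a convex combination $\sum_{i\in J_1}\omega_ia_i$. Subtract from $v$ the largest multiple $\tau v_{J_1}=\lambda_1u_{J_1}$ for which $w-\tau\omega\ge0$. Since $\tau\le\sum w_i\le\|v\|_*/\rho_{I_1}$, we have $\lambda_1\le\sigma\|v\|_*$.

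The remainder has a smaller support $I_2$, and we repeat. The process ends in at most $r$ steps, and

$$\lambda_t\le\sigma(1+\lambda_1+\dots+\lambda_{t-1}).$$

This gives the first bound.

In the 2-norm, $u_Iy\ge\rho_I$ for every $y$ in the convex hull of the $a_i$, $i\in I$. Thus $u_{I_t}u_{J_t}\ge1/\sigma$, so $\|u_{I_t}-u_{J_t}\|_2\le\delta$. For $t'>t$ we also have $u_{I_t}u_{J_{t'}}\ge0$, and therefore $u_{J_t}u_{J_{t'}}\ge-\delta$. Consequently

$$1=\|v\|_2^2\ge\sum\lambda_t^2-\delta\Big(\sum\lambda_t\Big)^2\ge(1/r-\delta)\Big(\sum\lambda_t\Big)^2.\qquad\square$$

The next lemma takes the place of an asymptotic constraint qualification. The points $p^k$ in it may be unbounded.

**2.3 Lemma** Let $q\in S$, $p^k\in E_I$ and $u_I(p^k)(q-p^k)\to0$. Then $q\in E_I$ and $u_I(p^k)\to u_I(q)$.

*Proof* At a point of $E_I$ write $v_I=\sum\omega_ia_i$ as a convex combination. If $|I|\ge2$, deleting the $i$th term and using (2.1) gives

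$$(1-\omega_i)\rho_I\le\theta(1-\omega_i)\rho_{I\setminus\{i\}}\le\theta(\rho_I+\omega_i).$$

Hence each coefficient $\omega_i/\rho_I$ of $u_I$ is at least $(1-\theta)/2$. This is also true when $|I|=1$.

The numbers $a_i(p^k)(q-p^k)$, $i\in I$, are nonpositive, so each tends to zero. Now $a_i(p^k)(x-p^k)\le0$ whenever $g_i(x)\le0$. Every accumulation point of $a_i(p^k)$ is therefore a unit normal of $\{x\mid g_i(x)\le0\}$ at $q$. It follows that $g_i(q)=0$ and $a_i(p^k)\to a_i(q)$. Both conclusions follow by continuity. $\square$

We next smooth by means of a convex envelope, as Azagra and Mudarra do in [1]. We use the theorem of Kirchheim and Kristensen [8]: if a differentiable function on $R^n$ tends to $+\infty$ at infinity, then its convex envelope is differentiable.

**2.4 Lemma** Let $f:R^n\to R$ be convex, with $f\le d$, and differentiable at each point of $Z=\{x\in S\mid f(x)=0\}$. Then there is a differentiable convex $h\ge f$ such that $\|\nabla h\|_*\le1$, $h=0$ on $Z$, and $h<0$ on $S\setminus Z$.

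*Proof* Both $d$ and $f$ are constant in the direction of any line contained in $S$. By passing to a quotient space we may assume that $S$ contains no line. Some linear function $zx$ is then negative on all nonzero recession directions of $S$. After multiplying $z$ by a small positive number, we have $d(x)-zx\to+\infty$ at infinity.

Replace $f$ by $\max\{f,d-1\}$. This changes neither $Z$ nor the values of $f$ near $Z$. The function

$$\gamma(x)=\min\{1,\ \operatorname{dist}(x,Z)^2,\ d(x)+|f(x)|/2\}$$

is continuous, and positive off $Z$. A partition of unity gives a smooth $\varphi$ on the complement of $Z$ with $f\le\varphi\le f+\gamma$. Put $\varphi=0$ on $Z$. Then $\varphi$ is differentiable everywhere and negative on $S\setminus Z$.

By [8], applied to $\varphi(x)-zx$, the convex envelope $h$ of $\varphi$ is differentiable. It satisfies $f\le h\le\varphi\le d+1$. Finally, a convex function bounded above by $\|x\|$ plus a constant has gradients of dual norm at most 1. $\square$

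*Proof of Theorem 2.1* For each $I$ with $E_I$ nonempty define

$$f_I(x)=\sup_{p\in E_I}u_I(p)(x-p). \tag{2.2}$$

This function is convex, and $f_I\le d$. By Lemma 2.3 its zero set in $S$ is $E_I$.

Let $q\in E_I$ and $x^k\to q$ with $x^k\ne q$. Choose $p^k$ attaining the supremum at $x^k$ to within $\|x^k-q\|^2$. Then $0\ge u_I(p^k)(q-p^k)\to0$, and

$$u_I(q)(x^k-q)\le f_I(x^k)\le u_I(p^k)(x^k-q)+\|x^k-q\|^2 .$$

By Lemma 2.3, $f_I$ is differentiable at $q$. Lemma 2.4 now gives functions $h_I\ge f_I$, which we take as the components of $h$.

Let $x\notin S$ and let $p$ be a nearest point of $S$. By separation there is $v\in N(p)$ with $\|v\|_*=1$ and $v(x-p)=d(x)$. By Lemma 2.2,

$$d(x)=\sum\lambda_tu_{J_t}(p)(x-p)\le\Big(\sum\lambda_t\Big)\|h(x)_+\|_\infty. \tag{2.3}$$

Thus $h$ is a description. Taking $\theta$ close to 1 gives the stated constants. $\square$

The following example shows that the theorem cannot be obtained by first arranging (1.4).

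**2.5 Example** Let $G(x_1,x_2)=\sqrt{x_1^2+x_2^2+1}-x_1-2$, and let $S\subset R^3$ be given by $-x_3\le0$ and $G+x_3\le0$. The point $(0,0,\frac12)$ is strictly feasible. On the parabola $x_2^2=4x_1+3$, $x_3=0$, the cone $N(p)$ has extreme directions $-e^3$ and $(\nabla G,1)$, and $0\ne\nabla G\to0$ at infinity.

Let $f\le0$ be any finite, strictly feasible, differentiable convex system defining $S$. At each such $p$ it has active gradients $-\alpha e^3$ and $\beta(\nabla G,1)$ with $\alpha,\beta>0$. Convexity gives $\alpha\le\max_jf_j(-e^3)$. The multipliers $1/\alpha$ and $1/\beta$ combine these gradients into $(\nabla G,0)$, so (1.4) fails for $f$. Nevertheless Theorem 2.1 describes $S$ by three inequalities with 2-norm condition number below $1.42$.

## 3. A Lower Bound for the Size of a Description

We shall color faces of $S$ by the components of $h$ that are active on them, and show by a Ramsey argument that many colors are needed. We begin with a necessary condition at a single point.

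**3.1 Lemma** Let $h$ be a description with $c(h)\le c$, and let $v\in N(p)$ with $\|v\|_*\le1$. Then $v/c$ is a convex combination of $0$ and the gradients $\nabla h_j(p)$ with $h_j(p)=0$. These gradients lie in $N(p)$.

*Proof* For any $y$ and $t>0$ we have $t\,vy\le d(p+ty)\le c\|h(p+ty)_+\|_\infty$. Divide by $t$, let $t\to0$, and apply the separation theorem. The last assertion follows from convexity. $\square$

A *word on* an index set $I$ is a finite sequence of vectors in $R^I$, called its letters. Its *pattern* is the list of its distinct letters in order of first appearance. A word is restricted to $K\subset I$ letter by letter.

We use the dual Ramsey theorem of Graham and Rothschild [5]. Given $k\le\kappa$ and $M$, there is $\nu$ such that, for every $M$-coloring of the partitions of $\{1,\dots,\nu\}$ into $k$ blocks, some partition into $\kappa$ blocks has all its $k$-block coarsenings of one color. Words with a given pattern correspond to partitions of their positions. Repeated application therefore gives the following statement.

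**(R)** Given finitely many patterns, $M$, and $\kappa$ at least as large as their lengths, there is $\nu$ with this property. For every $M$-coloring of the words of length $\nu$ having these patterns, there is a surjection $\phi:\{1,\dots,\nu\}\to\{1,\dots,\kappa\}$, whose values first appear in increasing order, such that for words $W$ of length $\kappa$ having these patterns, the color of $W\circ\phi$ depends only on the pattern of $W$.

The dual Ramsey theorem was used in [2] to obtain approximate Ramsey properties of $\infty$-norm spaces. Differentiability gives information only where faces meet exactly, so we need exact agreement of patterns. The next lemma supplies it.

**3.2 Lemma** Let $1\le s\le m$ and $0<\varepsilon\le1$. There are words $W^I$, one on each $s$-element set $I\subset\{1,\dots,m\}$, such that:

(i) every letter $x$ of $W^I$ satisfies $|ex|\le\varepsilon$;

(ii) $\frac12(e^i-e^k)$ is a letter of $W^I$ for all $i,k\in I$;

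(iii) the restrictions of $W^I$ and $W^J$ to $I\cap J$ have the same pattern.

*Proof* Put $\eta=\varepsilon^2/(4s)$ and $\Gamma=(1+\eta)\mathrm{Id}-\frac1see^T$, an $m\times m$ matrix. It need not be positive semidefinite, but each principal submatrix $\Gamma_K$ with $|K|\le s$ has its eigenvalues in $[\eta,2]$. For such $K$ put $Q_K(x)=x_K\Gamma_K^{-1}x_K$, with $Q_\emptyset=0$. Then

$$\tfrac12\|x_K\|_\infty^2\le Q_K(x)\le(s/\eta)\|x_K\|_\infty^2. \tag{3.1}$$

For $|L|\le s$ and $y\in R^L$, let $\xi\in R^m$ be $\Gamma_L^{-1}y$ extended by zeros, and let $\hat y=\Gamma\xi$. Thus $\hat y_L=y$. Expanding the quadratic forms gives, for $|K|\le s$,

$$Q_K(x)=Q_L(y)+Q_K(x-\hat y)\quad\text{if }L\subset K\text{ and }x_L=y, \tag{3.2}$$

$$Q_L(y)-Q_K(\hat y)=\min\{(\xi-\zeta)\Gamma(\xi-\zeta)\mid \zeta\text{ vanishes off }K\}. \tag{3.3}$$

If $|K\cup L|\le s$, the minimum in (3.3) is at least $\eta\sum_{i\in L\setminus K}\xi_i^2$. If $K=L\setminus\{i\}$, it is at most $2\xi_i^2$.

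Choose $\beta_1>\dots>\beta_{s+1}>0$ successively so that the numbers $\tau_l=\sqrt{2s\beta_{l+1}}$ satisfy

$$\tau_0\sqrt{s/\eta}\le1,\qquad 3\tau_l\sqrt{s/\eta}<\eta\beta_l/2\quad(1\le l\le s). \tag{3.4}$$

Let $\Lambda\subset R$ be a lattice that contains $\frac12$ and has spacing at most $\tau_s$. Call $(L,y)$ a *seed* if

$$|L|\le s,\quad y\in\Lambda^L,\quad Q_L(y)\le1,\quad \xi_i^2\ge\beta_{|L|}/2\ \text{ for all }i\in L.$$

The empty seed is included, and there are finitely many seeds. The *energy* of a seed is $Q_L(y)$. Its *box* is the nonempty finite product set

$$\{x\in\Lambda^m\mid x_L=y,\ \|x-\hat y\|_\infty\le\tau_{|L|}\}.$$

We need two facts.

(a) *If $|K|\le s$, $x\in\Lambda^K$ and $Q_K(x)\le1$, then $x$ is the restriction of a point in the box of a seed with $L\subset K$ and energy at most $Q_K(x)$.*

Choose $L\subset K$ to maximize $Q_L(x)-(\beta_1+\dots+\beta_{|L|})$, and put $y=x_L$. By (3.2), $Q_L(y)\le Q_K(x)$. Comparison with $L\setminus\{i\}$ gives $\beta_{|L|}\le2\xi_i^2$, so $(L,y)$ is a seed. Comparison with $K$ gives $Q_K(x-\hat y)\le s\beta_{|L|+1}$. By (3.1), $\|x-\hat y_K\|_\infty\le\tau_{|L|}$, which proves (a).

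(b) *If $x$ is in the box of $(L,y)$ and $|K\cup L|\le s$, then $Q_K(x)\le4$. If also $L\not\subset K$, then $Q_K(x)<Q_L(y)$.*

Indeed $Q_K(\hat y)\le1$ by (3.3). The triangle inequality for $\sqrt{Q_K}$, together with (3.1) and (3.4), gives

$$Q_K(x)\le Q_K(\hat y)+3\tau_{|L|}\sqrt{s/\eta}\le4.$$

If $L\not\subset K$, then $Q_K(\hat y)\le Q_L(y)-\eta\beta_{|L|}/2$, and (3.4) completes the proof of (b).

Now fix an ordering of the seeds by nondecreasing energy, and an ordering of each box. For $|K|\le s$ form $W^K$ by running through the seeds with $L\subset K$ and listing the points of their boxes, restricted to $K$.

For $K\subset I$, the restriction of $W^I$ to $K$ is $W^K$ with extra letters inserted. These come from seeds with $L\subset I$ and $L\not\subset K$. By (b) and (a), each extra letter has already appeared under a seed of lower energy contained in $K$. The restriction thus has the pattern of $W^K$, which proves (iii).

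When $|I|=s$, the vector $e$ is an eigenvector of $\Gamma_I$ with eigenvalue $\eta$. Hence every letter satisfies $(ex)^2\le s\eta\,Q_I(x)\le\varepsilon^2$, which is (i). Finally $Q_I(\frac12(e^i-e^k))\le\frac12$, so (a) gives (ii). $\square$

**3.3 Lemma** For the words of Lemma 3.2 and any $I,J$, there is a word on $I\cup J$ whose restrictions to $I$ and $J$ have the patterns of $W^I$ and $W^J$.

*Proof* Let $z^1,\dots,z^l$ be the common pattern on $I\cap J$. Let $x^t$ and $y^t$ be the first letters of $W^I$ and $W^J$ that restrict to $z^t$. Cut each word into segments beginning at these letters.

For $t=1,\dots,l$, first write the common extension of $x^t$ and $y^t$. Then write the remaining letters of the $t$th segment of $W^I$. Each restricts to some $z^{t'}$ with $t'\le t$, and we extend it by $y^{t'}$. Then treat the $t$th segment of $W^J$ in the same way. The extensions only repeat earlier letters, so both patterns are preserved. $\square$

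**3.4 Theorem** For every $m$ and every $c\ge1$ there are $n$ and convex quadratic functions $g_1,\dots,g_m$ on $R^n$, with $g(0)<0$, such that in the 1-norm every description of $S$ with $c(h)\le c$ has size at least $\binom m{\lfloor m/2\rfloor}$.

*Proof* Put $s=\lceil m/2\rceil$, $M=\binom ms$ and $\varepsilon=1/(3c)$, and take the words of Lemma 3.2. By repeating last letters, give all the words of Lemma 3.3 a common length $\kappa$. Take $\nu$ from (R) for the patterns of the $W^I$.

Let $T\subset R^\nu$ be the finite set of vectors all of whose entries occur as coordinates of letters of the $W^I$. The variable is $x=(y,z)$, where $y\in R^\nu$ and $z$ has a component $z_{i,a}$ for each $1\le i\le m$ and $a\in T$. Define linearly independent vectors $b_{i,a}$, and the functions $g_i$, by

$$b_{i,a}x=ay+\varepsilon z_{i,a},\qquad g_i(x)=\sum_{a\in T}(b_{i,a}x)^2-1. \tag{3.5}$$

Suppose that $h$ is a description with $c(h)\le c$ and size less than $M$.

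Let $W$ be a word of length $\nu$ with the pattern of $W^I$. Regard it as a matrix with the letters as columns, and with rows $W_i\in T$, $i\in I$. Choose $p$ so that $b_{i,W_i}p=1$ for $i\in I$ and all other $b_{i,a}p$ vanish. Then $p\in S$, and $N(p)$ is generated by the $b_{i,W_i}$. By (i),

$$v=\varepsilon^{-1}\sum_{i\in I}b_{i,W_i}$$

has $\infty$-norm 1. Each coefficient of $v/c$ equals 3. By Lemma 3.1 there is therefore an index $j$ with

$$h_j(p)=0,\qquad\nabla h_j(p)=\sum_{i\in I}w_ib_{i,W_i},\qquad\max_i w_i\ge3.$$

By (ii), each $\frac12(w_i-w_k)$ is a component of $\nabla h_j(p)$, so $|w_i-w_k|\le2$. Hence all $w_i$, $i\in I$, are positive. Give $W$ the color $j$.

By convexity, $h_j(x)\ge\sum_{i\in I}w_i(b_{i,W_i}x-1)$ for all $x$, while $h_j\le0$ on $S$. It follows that

$$\nabla h_j(q)=\sum_{i\in I}w_ib_{i,W_i}\quad\text{whenever }q\in S\text{ and }b_{i,W_i}q=1\text{ for all }i\in I. \tag{3.6}$$

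Take $\phi$ from (R). There are $M$ patterns and fewer than $M$ colors, so the patterns of two different sets $I$ and $J$ receive the same color $j$. Compose the corresponding word of Lemma 3.3 with $\phi$. We obtain a word $W$ on $I\cup J$ whose restrictions to $I$ and $J$ both have color $j$.

Choose $q$ so that $b_{i,W_i}q=1$ for $i\in I\cup J$ and all other $b_{i,a}q$ vanish. Then $q\in S$. By (3.6), $\nabla h_j(q)$ is a combination of the $b_{i,W_i}$ with support exactly $I$, and also one with support exactly $J$. This contradicts linear independence. $\square$

## 4. Strictly Convex Inequalities

We now show that the obstruction of Section 3 cannot be seen at any single point, and that strict convexity removes it.

Call a nonempty subset of $\{1,\dots,m\}$ *alternating* if its consecutive elements have opposite parity. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. By induction, $F_{i+1}$ alternating sets have largest element $i$, so their total number is

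$$\Phi=F_{m+3}-2=O(1.62^m).$$

McMullen's upper bound theorem [13], combined with Gale's evenness condition, says that a polytope of dimension $m-s$ with at most $m$ facets has no more vertices than there are alternating sets of size $s$. Burton [3] derived a related Fibonacci bound from that theorem. We combine it with the interpretation of angles by random projections, as in Perles and Shephard [15].

**4.1 Lemma** If $\theta=1/(m(\Phi+2))$, then at most $\Phi$ sets are essential at any $p\in S$.

*Proof* Put $a_i=0$ for $i\notin I(p)$. By John's theorem, the span of the $a_i$ has a Euclidean norm $|\cdot|$ with $|\cdot|\le\|\cdot\|_*\le\sqrt m\,|\cdot|$. We use its scalar product.

Let $I$ be essential with $|I|=s$, and let $v$ minimize $|\cdot|$ on the convex hull of the $a_i$, $i\in I$. Every $y$ in the convex hull of a proper subset satisfies $|v|\le\theta\sqrt m\,|y|$. Hence the $a_i$, $i\in I$, are affinely independent and satisfy $a_iv=|v|^2>0$. In particular they are linearly independent.

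Each such $y$ makes with $v$ an angle of cosine $|v|/|y|\le\theta\sqrt m$. The cone generated by these $a_i$ therefore contains, in its relative interior, every vector of their span whose angle with $v$ has a larger cosine. A coordinate of a uniform random unit vector in $R^s$ has modulus at most $t<1$ with probability at most $t\sqrt s$. So a uniform random line in the span meets the relative interior of the cone with probability at least $1-m\theta$.

Let $\Pi$ be a standard Gaussian linear map into $R^{s-1}$. Its kernel in this span is such a line. When the kernel meets the relative interior of the cone, the polytope

$$\Big\{w\in R^m\ \Big|\ w\ge0,\ ew=1,\ \sum_i w_i\Pi a_i=0\Big\}$$

has dimension $m-s$ and has a vertex with support $I$. Use one $\Pi$ for all sets of size $s$, take expectations, and sum over $s$. The number of essential sets is at most $\Phi/(1-m\theta)<\Phi+1$. $\square$

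In Section 2 the function $h_I$ is active only on $E_I$. With this $\theta$, every system (1.1) thus has a description whose condition number is bounded in terms of $m$ and which has at most $\Phi$ inequalities active at each feasible point.

**4.2 Theorem** There is a constant $c_m$ such that, in every norm, if $g_1,\dots,g_m$ are strictly convex, then $S$ has a description of size at most $\Phi$ with $c(h)\le c_m$. Conversely, for every norm on $R^m$ and every $c\ge1$, some strictly feasible system of $m$ strictly convex quadratic inequalities on $R^m$ has no description of size less than $\Phi$ with $c(h)\le c$.

*Proof* Take $\theta$ as in Lemma 4.1. We may assume that more than $\Phi$ of the sets $E_I$ are nonempty, since otherwise the construction of Section 2 suffices. We distribute these sets among $\Phi$ functions by the interval device of systematic sampling [11].

Let $D(x)$ be the $(\Phi+1)$st smallest of the distances from $x$ to the nonempty $E_I$. It is continuous and positive. Lay intervals of lengths

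$$\Big(1+\frac1{2\Phi}\Big)\Big(1-\frac{\operatorname{dist}(x,E_I)}{D(x)}\Big)_+$$

end to end from 0, in a fixed order. At most $\Phi$ lengths are nonzero, so the intervals lie in $[0,\Phi+\frac12]$.

For an integer $j$, let $E_{I,j}$ be the closed set of $x\in E_I$ for which $j$ is within $\frac12$ of the midpoint of interval $I$. That interval has length greater than 1, so $j$ lies in its interior. Hence $E_{I,1},\dots,E_{I,\Phi}$ cover $E_I$, and $E_{I,j}\cap E_{J,j}=\emptyset$ for $I\ne J$. Omitting unused values of $j$, put

$$f_j(x)=\sup_{I,\ p\in E_{I,j}}u_I(p)(x-p).$$

Suppose that $q\in S$, $p^k\in E_{I,j}$ and $u_I(p^k)(q-p^k)\to0$. By Lemma 2.3, $u_I(p^k)\to u_I(q)$. We claim that $p^k\to q$. Otherwise, points at a fixed positive distance from $q$ on the segments $[q,p^k]$ accumulate at some $q'\in S$ with $u_I(q)(q'-q)=0$. The segment $[q,q']$ would then lie in the boundary of $S$, contrary to strict convexity.

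Thus $q\in E_{I,j}$, and this determines $I$. The argument following (2.2) now shows that $f_j$ is differentiable on its zero set in $S$. Apply Lemma 2.4. Then (2.3) gives the first assertion, with $c_m=2(1+\theta^{1-m})^m$.

For the converse, identify $x\in R^m$ with the polynomial $P_x(t)=\sum_k x_kt^{k-1}$. For small $\varepsilon>0$ put

$$b_ix=(-1)^iP_x(\varepsilon i),\qquad g_i(x)=b_ix+\|x\|_2^2.$$

The $b_i$ are linearly independent, so the system is strictly feasible, and they generate $N(0)$.

Let $I$ be alternating of size $s$. The divided difference on the nodes $\varepsilon i$, $i\in I$, has coefficients of alternating sign. Up to sign it is therefore a vector $v$ in the face of $N(0)$ generated by the $b_i$, $i\in I$. It satisfies $|v_s|=1$ and remains bounded as $\varepsilon\to0$.

On the other hand, a vector $u$ in the relative boundary of this face annihilates $\prod_{i\in J}(t-\varepsilon i)$ for some $J\subset I$ of size $s-1$. Hence $|u_s|\le O(\varepsilon)\|u\|_*$. For small enough $\varepsilon$, Lemma 3.1 therefore forces some $\nabla h_j(0)$ to lie in the relative interior of the face. These $\Phi$ relative interiors are disjoint. $\square$

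**4.3 Remark** Consider the least size that guarantees, for all systems (1.1) in all dimensions, a condition number bounded in terms of $m$. For the 1-norm it lies between $\binom m{\lfloor m/2\rfloor}$ and $2^m-1$, so its exponential growth rate is 2. For the other $p$-norms we have proved only that it lies between $\Phi$ and $2^m-1$. The proof of Theorem 3.4 measures gradients in the $\infty$-norm because (R) gives no control over how often each letter occurs.
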